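# Hyperplanes Are Not the Best Hash Functions for Estimating Angles in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random hyperplane hashing estimates the normalized angle $\theta(x,y)/\pi$ between unit vectors in $R^d$ by the fraction of $t$ hash values on which they differ. Error $\epsilon$ takes $\Theta(\epsilon^{-2})$ independent hyperplanes. For fixed $d$, the best choice of hyperplanes through the origin takes about $\epsilon^{-2+2/d}$. We keep the estimator and allow arbitrary hash functions. For fixed $d$ and $\epsilon\to0$, we prove:

1. For $d\ge3$, root mean square error $\epsilon$ on a uniformly random pair requires $t=\Omega(\epsilon^{-2+3/d})$, even if the hash functions take many values.
2. For $d\ge6$, this bound is attained up to a constant factor by one-bit hash functions. They are hyperplanes, bent so as to cancel one another's errors.
3. For $d\ge3$, error $\epsilon$ on all pairs simultaneously can be achieved with $\tilde O(\epsilon^{-\gamma})$ bits, where $\gamma=2-\frac{3d-5}{d^2-d-1}$. This exponent is smaller than the one for hyperplanes through the origin, and within $2/d^2$ of optimal.

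## 1. INTRODUCTION

Many methods for similarity search replace each object by a list of hash values and compare lists by counting disagreements. Comparison by equality tests is fast, and it lets the same values serve as keys in a nearest neighbor data structure [12].

The standard scheme for vectors is due to Charikar [6], who derived it from the rounding procedure of Goemans and Williamson [10]. Let $\mathbb S$ be the unit sphere of $R^d$, with uniform probability measure $\sigma$, and let $s_r(x)=\mathrm{sign}(r\cdot x)$. For $r$ drawn from $\sigma$,

$$\mathbf{Pr}[s_r(x)\ne s_r(y)]=\theta(x,y)/\pi.\tag{1}$$

We ask how short the list can be if the hash functions are chosen with complete freedom.

**Definition 1.** *A sketch of length $t$ is a tuple $(h_1,\dots,h_t)$ of measurable functions on $\mathbb S$ with countable ranges. Let $H(x,y)$ be the fraction of $i$ with $h_i(x)\neq h_i(y)$. The mean error of the sketch is the $L^2(\sigma\times\sigma)$ norm of $H-\theta/\pi$. Its uniform error is $\sup_{x,y}|H-\theta/\pi|$.*

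A random sketch with expected squared error at most $\epsilon^2$ on each pair has an outcome with mean error at most $\epsilon$. Lower bounds for mean error therefore cover randomized schemes, with any dependence among the $h_i$.

Independent hyperplanes have mean error of order $t^{-1/2}$. Their uniform error was studied by Plan and Vershynin [16] and by Oymak and Recht [15]. Ji *et al* [13] reduced the variance by orthogonalizing the normals. Yi *et al* [18] showed that data oblivious schemes cannot avoid the dependence $\epsilon^{-2}$ in high dimension.

The closest work to ours is that of Bilyk and Lacey [4]. They showed that for fixed $d$ and hyperplanes through the origin, the least length with uniform error $\epsilon$ is $\epsilon^{-2+2/d}$, up to a logarithmic factor. Their bounds build on discrepancy theory, in particular on Beck [2] and Blümlinger [5].

The choice of estimator matters here. With unrestricted decoding, $O(d\log(1/\epsilon))$ bits suffice. Huynh and Saab [11] obtained rapidly decaying errors from noise shaping quantizers, but they too replace Hamming distance by another decoder.

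### 1.1 Our Results

In Section 2, we show that the functions in an accurate sketch must be close to hyperplanes. Roughly, their boundaries can move by only $\sqrt\epsilon$.

In Section 3, we show that this freedom is enough for a polynomial saving. We take two stratified samples of hyperplanes. For each input, we measure the local sampling error of one sample and shift the thresholds of the other to cancel it. Passing errors to nearby bits is an old idea in halftoning [9] and noise shaping [11]. The difficulty here is that Hamming distance is bilinear: the corrections for $x$ and $y$ are made separately, and they interact.

In Section 4, we prove a lower bound for all sketches. The resulting lengths are as follows, with $\gamma=2-\frac{3d-5}{d^2-d-1}$.

| Hash functions | Error | Length |
|---|---|---|
| hyperplanes through the origin [4] | uniform | $\tilde\Theta(\epsilon^{-2+2/d})$ |
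| arbitrary, $d\ge3$ (Theorem 3) | mean or uniform | $\Omega(\epsilon^{-2+3/d})$ |
| bent hyperplanes, $d\ge6$ (Theorem 1) | mean | $O(\epsilon^{-2+3/d})$ |
| bent hyperplanes, $d\ge3$ (Theorem 2) | uniform | $\tilde O(\epsilon^{-\gamma})$ |

In $R^3$, for example, the length for uniform error drops from $\tilde\Theta(\epsilon^{-4/3})$ to $\tilde O(\epsilon^{-6/5})$.

Throughout, $d\ge3$ is fixed, $n=d-1$, and $\epsilon$ is sufficiently small. The constants $c,C$ and those hidden in $O,\Omega,\lesssim,\asymp$ depend only on $d$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product. We identify a kernel with its integral operator, so its $L^2$ norm is the Hilbert–Schmidt norm.

## 2. STRUCTURE OF ACCURATE SKETCHES

Among functions with values in $[-1,1]$, hyperplane hash functions have the largest first moment. This is the observation behind Chow's theorem [7]. We need a stable version for partitions into any number of parts.

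Let a hash function $h$ have level sets $A_1,A_2,\dots$ (possibly empty) with measures $a_1\ge a_2\ge\cdots$. Put $m=1-a_1-a_2$ and $f=1_{A_1}-1_{A_2}$. Let $r$ be a unit vector in the direction of $\int f(x)\,x\,d\sigma$, chosen arbitrarily if this integral vanishes. With $c_0=\int|x_1|\,d\sigma$, define

$$D=c_0-\int f(x)\,(r\cdot x)\,d\sigma=\int|f-s_r|\,|r\cdot x|\,d\sigma.\tag{2}$$

Splitting at $|r\cdot x|=\sqrt D$ gives $\int|f-s_r|\lesssim\sqrt D$.

**Lemma 1.** *There is a continuous kernel $q$, depending only on $d$, such that $Q(h)=\iint1[h(x)=h(y)]\,q(x,y)$ has the same value $Q_0$ for all $h=s_r$, and every $h$ satisfies $Q_0-Q(h)\gtrsim m+D$.*

**Proof.** Let $v_j=\int_{A_j}x\,d\sigma$. Let $\Pi$ project onto the spherical harmonics of degrees $2,4,\dots,J$. For constants $\alpha,\beta,J$ chosen below, take

$$Q(h)=\sum_j|v_j|^2+\alpha\sum_ja_j^2-\beta\sum_j\|\Pi1_{A_j}\|^2.$$

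This has the required form, with $Q_0=(c_0^2+\alpha)/2$.

We have $|v_1-v_2|=c_0-D$, $|v_1+v_2|\le m$ and $a_1-a_2=\int f\lesssim\sqrt D$. Hence, for some constant $C_1$,

$$\sum|v_j|^2\le\tfrac12(c_0^2-c_0D)+\tfrac32m^2,\qquad \sum a_j^2\le\tfrac12-m+\tfrac32m^2+C_1D.$$

Set $\alpha=\min(c_0^2,c_0/4C_1)$. If $m\le\alpha/6$, then $Q\le Q_0-c_0D/4-\alpha m/2$, as required.

Suppose $m>\alpha/6$, and let $b_j=\min(a_j,1-a_j)$. We claim that

$$c_0^2\sum b_j^2+\alpha\sum a_j^2\le Q_0-\alpha m^2/6.\tag{3}$$

If $a_1\le1/2$, this follows from $\sum a_j^2\le(1-m)/2+m/3$. If $a_1=1/2+w$ with $w>0$, then

$$\sum_{j\ge2}a_j^2\le a_2(1/2-w)\le(1/2-w)^2-m^2.$$

The left side of (3) is then at most $Q_0-2c_0^2w+2(c_0^2+\alpha)w^2-\alpha m^2\le Q_0-\alpha m^2$.

For $0<\zeta<1$, choose an even polynomial $P$ with $|s|\le P(s)\le|s|+\zeta$ on $[-1,1]$, and let $J$ be its degree. For any set $A$ and unit vector $e$,

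$$\Big|\int_Ae\cdot x\Big|\le\int_AP(e\cdot x)\le(c_0+\zeta)\sigma(A)+2\|\Pi1_A\|.$$

Applying this to $A_j$ or its complement gives $|v_j|\le(c_0+\zeta)b_j+2\|\Pi1_{A_j}\|$. Take $\beta=4(1+1/\zeta)$. Squaring and using (3), we get $Q\le Q_0-\alpha^3/216+O(\zeta)$. Since $m+D\le2$, a small constant $\zeta$ completes the proof. □

Let $G=1-2\theta/\pi$. By (1), $G=\int s_r\otimes s_r\,d\sigma(r)$.

**Lemma 2.** *Suppose a sketch of length $t$ has mean error at most $\epsilon$. Then there are odd functions $f_i:\mathbb S\to[-1,1]$ and unit vectors $r_i$ such that, with $K=\frac1t\sum f_i\otimes f_i$ and $D_i=\int|f_i-s_{r_i}|\,|r_i\cdot x|$,*

$$\|K-G\|\lesssim\epsilon,\qquad \frac1t\sum_iD_i\lesssim\epsilon.$$

**Proof.** By (1), the inner product of $1-\theta/\pi$ with $q$ is $Q_0$. Lemma 1 gives $\frac1t\sum(m_i+D_i)\lesssim\epsilon$. Let $f_i$ be the odd part of the function $f$ associated with $h_i$. By (2), taking the odd part does not change $D_i$.

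Let $e$ indicate the complement of $A_1\cup A_2$. The collision kernel of $h_i$ is

$$\tfrac12f\otimes f+\tfrac12(1-e)\otimes(1-e)+R,\qquad 0\le R\le e\otimes e.$$

Take its odd part in both variables. Since $\|e\otimes e\|=m_i$, the result is within $3m_i/2$ of $\frac12f_i\otimes f_i$. The same projection maps $1-\theta/\pi$ to $G/2$. Averaging over $i$ proves the lemma. □

## 3. BENT HYPERPLANES

Let $t=2M$, with $M$ large. The sphere can be partitioned into cells $C_1,\dots,C_M$ of measure $1/M$ and diameter at most $\rho=CM^{-1/n}$ [14]. Fix $z_j\in C_j$. A *sample* consists of independent uniform points $r_j\in C_j$. Its error in cell $j$ on input $y$ is

$$e_j(y)=s_y(r_j)-\mathbf E\,s_y(r_j).$$

This vanishes unless $|z_j\cdot y|\le\rho$, in which case we call the cell *active for $y$*.

We use polar coordinates about $y$. Let $\omega_y(r)$ be the point of the equator $\mathbb S\cap y^\perp$ nearest to $r$. Let $L_y(r)=\Lambda(r\cdot y)$, where $\Lambda$ is the odd increasing function that makes $L_y$ uniform on $[-1,1]$ under $\sigma$. Then $\omega_y$ is uniform on the equator and independent of $L_y$. Moreover $|\Lambda(s)|\ge|s|$, and $\Lambda'\gtrsim1$ on $[-1/2,1/2]$.

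Fix a parameter $\eta\in[\rho,1/10]$. Let $k(\omega,\omega')$ be the multiple of $(1-|\omega-\omega'|/\eta)_+$ whose mean over the equator is 1. Its maximum is of order $\eta^{1-n}$. A sample determines a *bend* and a *bent sign*,

$$u_y(r)=-\frac1M\sum_{j\text{ active for }y}e_j(y)\,k\big(\omega_y(r),\omega_y(z_j)\big),\qquad \tilde s_y(r)=\mathrm{sign}\big(L_y(r)+u_y(r)\big),$$

where $u_y(\pm y)=0$.

Draw two independent samples $(r_j)$ and $(r_j')$, with bent signs $\tilde s$ and $\tilde s'$ respectively. **The sketch of $y$ consists of the $2M$ bits $\tilde s'_y(r_j)$ and $\tilde s_y(r'_j)$.** Thus each sample is bent according to the errors of the other.

Put

$$b=\frac1{M\eta^{n-1}},\qquad a=\sqrt{\rho b}.$$

For fixed $r$, the bend is a sum of $O(M\rho\eta^{n-1})=O(\rho/b)$ independent centered terms, each of size $O(b)$. So $|u_y|=O(\rho)<1/10$ always, and Hoeffding's inequality gives

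$$\mathbf{Pr}[\,|u_y(r)|\ge s\,]\le2e^{-cs^2/a^2}.\tag{4}$$

Since $u_y$ depends only on $\omega_y$, the mean of $\tilde s_y-s_y$ along each meridian is exactly $u_y$.

**Lemma 3.** *For every pair $x,y$ at angle $\theta\in(0,\pi)$,*

$$\big(\mathbf E\,(H(x,y)-\theta/\pi)^2\big)^{1/2}\lesssim\sqrt{\rho\eta/M}+\sqrt{a/M}+a^2/\sin\theta.$$

**Proof.** Negating $y$ almost surely negates its bits, so assume $\theta\le\pi/2$. Let $v=(x-y)/|x-y|$. Then $|v\cdot x|=|v\cdot y|\le1/\sqrt2$, and consequently

$$\sigma\{r:|r\cdot x|\le s,\ |r\cdot v|\le s'\}\lesssim ss'.\tag{5}$$

The same holds with $y$ in place of $x$.

Let $\Delta=1[s_x\ne s_y]$ and $\tilde\Delta=1[\tilde s_x\ne\tilde s_y]$, as functions of $r$. Let $W=\{r:(\tilde s_x-\tilde s_y)s_v<0\}$ be the set where the bent signs disagree in the wrong direction. Almost everywhere,

$$\Delta=\tfrac12(s_x-s_y)s_v,\qquad\tilde\Delta=\tfrac12(\tilde s_x-\tilde s_y)s_v+2\cdot1_W.$$

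Let $\beta_j^x$ be the mean of $k(\omega,\omega_x(z_j))\,s_v(\omega)$ over the equator of $x$ if $j$ is active for $x$, and 0 otherwise. Integrating along meridians,

$$\int(\tilde s_x-s_x)s_v=-\frac1M\sum_je_j(x)\beta_j^x+R_x,\qquad R_x=\int(\tilde s_x-s_x)(s_v-s_v\circ\omega_x).$$

The same holds for $y$. It follows that $H(x,y)-\theta/\pi$ is the average of

$$I+J+\tfrac12(R_x-R_y)+2\sigma(W)\tag{6}$$

and the same expression with the samples exchanged, where

$$I=\frac1{2M}\sum_j\big(\xi_j(r_j)-\mathbf E\,\xi_j(r_j)\big),\qquad\xi_j=s_x(s_v-\beta_j^x)-s_y(s_v-\beta_j^y),$$

$$J=\frac1M\sum_j(\tilde\Delta-\Delta)(r_j')-\int(\tilde\Delta-\Delta).$$

The cancellation takes place in $I$. If cell $j$ is active for neither input, then $s_x$, $s_y$ and $(s_x-s_y)s_v=2\Delta$ are constant on it, and so is $\xi_j$. If $|z_j\cdot v|>3\eta$, then $s_v$ is constant on the cell. It equals $\beta_j^x$ if $j$ is active for $x$, and likewise for $y$, so $\xi_j$ is again constant. By (5), only $O(M\rho\eta)$ cells remain. Hence $\mathbf EI^2\lesssim\rho\eta/M$.

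Given the first sample, $J$ is a centered sum of independent terms. Its conditional variance is at most

$$\sigma\{\tilde\Delta\ne\Delta\}/M\le\frac1M\int U,\qquad U=|u_x|+|u_y|.\tag{7}$$

So $\mathbf EJ^2\lesssim a/M$.

On $W$, both $L_x$ and $L_y$ lie between $-u_x$ and $-u_y$. Where the integrand of $R_x$ is nonzero, we have

$$|r\cdot x|\le U(r),\qquad|r\cdot v|\le|r-\omega_x(r)|\le2U(r),\tag{8}$$

and similarly for $R_y$. Thus $|R_x|+|R_y|+\sigma(W)\lesssim\sigma\{r:N(r)\le5U(r)\}$, where $N(r)=\max(|r\cdot x|,|r\cdot y|)$. By Minkowski's inequality and (4), the root mean square of this measure is at most

$$\int\mathbf{Pr}[N(r)\le5U(r)]^{1/2}d\sigma\lesssim\int e^{-cN^2/a^2}d\sigma\lesssim a^2/\theta.$$

The last step uses $\sigma\{N\le s\}\lesssim s^2/\theta$, which follows from (5). □

**Theorem 1.** *For fixed $d\ge6$, there is a random sketch of $O(\epsilon^{-2+3/d})$ bits whose root mean square error on every pair at angle $\theta\in(0,\pi)$ is at most $\epsilon/\sin\theta$. There is also a fixed sketch of $O(\epsilon^{-2+3/d})$ bits with mean error at most $\epsilon$.*

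**Proof.** Take $M=\lceil\epsilon^{-2+3/d}\rceil$ and $\eta=\epsilon^{1/n}\ge\rho$. Then $\rho/M\asymp\epsilon^{2-1/n}$, so $\rho\eta/M\asymp\epsilon^2$ and $a^2\asymp\epsilon$. Also $a/M\asymp\epsilon^{5/2-3/d}\le\epsilon^2$, because $d\ge6$. Lemma 3 gives error $O(\epsilon/\sin\theta)$.

The angle of a random pair has density proportional to $\sin^{d-2}\theta$, so some outcome has mean error $O(\epsilon)$. Rescale $\epsilon$. □

### 3.1 All Pairs at Once

Lemma 3 deteriorates for nearby inputs. But nearby inputs have similar bends, and this gives a bound independent of the angle.

**Theorem 2.** *For fixed $d\ge3$, there is a sketch of $O\big((\epsilon^{-1}\log^2\epsilon^{-1})^\gamma\big)$ bits with uniform error at most $\epsilon$, where $\gamma=2-\frac{3d-5}{d^2-d-1}$.*

**Proof.** Take $\eta=(M\rho)^{-1/(2n-1)}$, which lies in $[\rho,1/10]$ for large $M$. Then

$$\rho\eta/M=b^2,\qquad a/M=b^2\eta^{(n-2)/2}\le b^2,\qquad b\asymp M^{-1/\gamma}.$$

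Fix a pair with $0<\theta\le\pi/2$. The bounds below hold except with probability $O(M^{-3d})$.

The bend is an $O(1)$-Lipschitz function on the equator. So (4) and a union bound over a $1/M$-net give $\sup U\lesssim a\log M$. Hoeffding's inequality for $I$, and Bernstein's inequality with (7) for $J$, give $|I|+|J|\lesssim b\log M$. By (5) and (8), $|R_x|+|R_y|\lesssim a^2\log^2M\le b\log^2M$.

We claim that for all $r$ with $N(r)\le1/2$,

$$|u_x(r)-u_y(r)|\le V:=C(\sqrt{b\theta}+b)\log M.\tag{9}$$

For $\theta\ge\rho$, this follows from the bound on $U$. For $\theta<\rho$, the difference is a sum of $O(\rho/b)$ independent centered terms of size $O(b)$, all from cells within $O(\eta)$ of $\omega_x(r)$. Replacing $x$ by $y$ changes the value of $k$ in each term by $O(\theta\eta^{-n})$. So term $j$ has variance

$$O(b^2)\big(\mathbf{Pr}[s_x(r_j)\ne s_y(r_j)]+\theta^2/\eta^2\big).$$

These probabilities sum to $O(M\theta\eta^{n-1})=O(\theta/b)$. The total variance is therefore $O(b\theta+b\rho\theta^2/\eta^2)=O(b\theta)$. Bernstein's inequality and a net prove (9).

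Let $r\in W$. Then $N(r)\le U(r)<1/2$, and $L_x,L_y$ lie between $-u_x$ and $-u_y$. Hence $|L_x+u_x|\le V$ and $|L_x-L_y|\le V$. The first inequality confines $r$ to a fraction at most $V$ of each meridian about $x$. The second gives $|r\cdot v|\lesssim V/\theta$, and so

$$|\omega_x(r)\cdot v|\lesssim V/\theta+\sup U\lesssim V/\theta.$$

Only an $O(V/\theta)$ fraction of the meridians satisfy this. Therefore $\sigma(W)\lesssim V\min(1,V/\theta)\lesssim b\log^2M$.

By (6), the error on the pair is $O(b\log^2M)$. Obtuse angles follow by negation. A union bound gives one outcome that works for all pairs in a $1/M$-net of size $O(M^n)$. Assign to every vector the sketch of its nearest net point. This adds $O(1/M)$ to the error, leaving $O(M^{-1/\gamma}\log^2M)$ in total. □

For $d\ge3$, direct calculation gives $\gamma<2-2/d$ and $\gamma\le2-3/d+2/d^2$.

## 4. THE LOWER BOUND

Lemma 2 attaches a normal $r_i$ to each hash function. Inside a small cap, these finitely many normals must have some discrepancy. We show that in a typical cap of radius $\epsilon^{1/n}$, the permitted bending cannot hide this discrepancy unless $t$ is large.

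We first collect the analytic tools. Let $(T\psi)(r)=\langle s_r,\psi\rangle$, so that $G=T^2$. The operator $T$ annihilates even functions. It multiplies spherical harmonics of odd degree $\ell$ by a number of absolute value $\asymp\ell^{-d/2}$ [17].

Fix a small $\eta>0$. For a function $u$ with harmonic components $u_\ell$, define

$$[u]_s^2=\sum_\ell(\eta^{-1}+\ell)^{2s}\|u_\ell\|^2.$$

For odd $u$, we then have $\|T^{-1}u\|\lesssim[u]_{d/2}$ and $\|\nabla T^{-1}u\|\lesssim[u]_{d/2+1}$. We use three further facts, for $0\le s\le2d$.

* **(A)** $\sup|u|\lesssim\eta^{1/2}[u]_{d/2}$.
* **(B)** If $\rho\le\eta$ and $|\nabla^ju|\lesssim\rho^{-j}$ for $j\le2d$, then $[u]_s^2\lesssim\rho^{-2s}\sigma(\mathrm{supp}\,u)$.
* **(C)** If functions $\chi_B$ have disjoint supports and $|\nabla^j\chi_B|\lesssim\eta^{-j}$ for $j\le2d$, then $[\sum\chi_Bu_B]_s^2\lesssim\sum[u_B]_s^2$.

Fact (A) follows from Cauchy–Schwarz and the bound $\sup|u_\ell|^2\lesssim(1+\ell)^{n-1}\|u_\ell\|^2$ [8]. Facts (B) and (C) are clear for $s=0$. For $s=2d$, they follow from $[u]_{2d}^2\asymp\sum_{j\le2d}\eta^{2j-4d}\|\nabla^ju\|^2$ and the product rule. Interpolation of weighted $\ell_2$ spaces [3] gives the intermediate values.

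Now take $f_i,r_i,D_i$ from Lemma 2. Put $g_i=f_i-s_{r_i}$ and $F=K-G$. Add the pairs $(-f_i,-r_i)$ to the list, which does not change $K$. Write $\mathbf E_i$ for the average over the $2t$ indices, and $\mu$ for the distribution of $r_i$.

Choose $\asymp\eta^{-n}$ caps $B$ of radius $\eta$ whose doubles are disjoint and lie in one open hemisphere. For each, fix two smooth functions with values in $[0,1]$ and $j$th derivatives $O(\eta^{-j})$:

* $\phi_B$ is supported in $B$ and equals 1 on the concentric cap of radius $\eta/2$.
* $\chi_B$ is supported in the double of $B$ and equals 1 on $B$.

Define

$$\lambda_B=\phi_B\cdot(\mu-\sigma),\qquad\nu_B=\int s_r\,d\lambda_B(r),\qquad Z_B=\max_{[u]_{d/2}\le1}\int u\,d\lambda_B.$$

The number $Z_B$ is our measure of discrepancy. It is finite by (A). Its lower bound is the classical bump function argument of Bakhvalov [1].

**Lemma 4.** *If $t\ge\eta^{-n}$ and $\mu(B)\lesssim\eta^n$, then $Z_B^2\gtrsim\eta^nt^{-d/n}$.*

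**Proof.** The cap contains $O(t\eta^n)$ normals. Pack $\asymp(\eta/\rho)^n$ disjoint caps of radius $\rho=ct^{-1/n}$ into $\{\phi_B=1\}$. For small $c$, at least half of them contain no normal. Let $u$ be a sum of negative bumps of unit height on the empty caps. Then $\int u\,d\lambda_B\gtrsim\eta^n$, while $[u]_{d/2}^2\lesssim\eta^n\rho^{-d}$ by (B). □

Next we bound the effect of bending. The normals may cluster, so that a small bend changes many bits at once. The following inequality charges such clusters to the discrepancy they create.

**Lemma 5.** *Let $m$ be a finite nonnegative measure on $R$. Let $\nu$ be a compactly supported function with distributional derivative $m+w$, where $w$ is a function with $|w|\le\kappa$. Suppose $p,q\ge0$ satisfy*

$$p(\tau)\le m[\tau-\varrho,\tau+\varrho]+q(\tau)/\varrho\quad\text{for all }\tau\text{ and all }\varrho>0.$$

*Then for $0<\delta\le1/8$,*

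$$\int p^2\lesssim\frac\kappa\delta\int q+\delta\int\nu^2.$$

**Proof.** Where $p(\tau)>0$, take $\varrho=\delta p(\tau)/\kappa$. Either $p^2\le2\kappa q/\delta$ at $\tau$, or the interval $I=[\tau-\varrho,\tau+\varrho]$ satisfies $m(I)\ge p(\tau)/2$ and hence $\kappa|I|\le4\delta\,m(I)$.

Let $Y_s$ be the set of points of the second kind with $p>s$. The Vitali covering lemma gives a disjoint family of their intervals with

$$|Y_s|\le5\sum|I|\le\frac{20\delta}\kappa\sum m(I).$$

Across each such interval, $\nu$ rises by at least $m(I)/2$. So $\bar\nu=\mathrm{sign}(\nu)(|\nu|-s/16)_+$ rises by at least $m(I)/2-s/8\ge m(I)/4$.

Since $\bar\nu$ has compact support, its total rise equals its total fall. The fall is at most $\kappa\,|\{|\nu|\ge s/16\}|$. Thus $|Y_s|\le80\delta\,|\{|\nu|\ge s/16\}|$. Integrate against $2s\,ds$. □

**Lemma 6.** *Suppose $\mu(B)\lesssim\eta^n$, and let $p=\mathbf E_i\,\phi_B(r_i)|g_i|$. For $0<\delta\le1/8$,*

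$$\|p\|^2\lesssim\delta^{-1}\eta^{n-1}\,\mathbf E_i\,\phi_B(r_i)D_i+\delta Z_B^2.$$

**Proof.** Let $z$ be the center of $B$. Write $y=\omega\cos\tau+z\sin\tau$, with $\omega\perp z$ and $|\tau|\le\pi/2$, and fix $\omega$. Each $r\in B$ has a crossing point $\tau_r\in[-\eta,\eta]$ such that

$$s_r(y)=\mathrm{sign}(\tau-\tau_r),\qquad|r\cdot y|\ge|\tau-\tau_r|/2.$$

Let $m$ be the image of $2\phi_B\mu$ under $r\mapsto\tau_r$, and let $q(y)=2\,\mathbf E_i\,\phi_B(r_i)|g_i(y)|\,|r_i\cdot y|$. Since $|g_i|\le2$, the functions $p,q$ satisfy the inequality assumed in Lemma 5.

Let $A=\{y:|\tau|\le2\eta\}$. Outside $A$ we have $p\le q/\eta$ and $p\lesssim\eta^n$, so $p^2\lesssim\eta^{n-1}q$.

Along the meridian, the derivative of $\nu_B$ is $m$ minus the image of $2\phi_B\sigma$. The latter has density $O(\eta^{n-1})$. On each side of $[-\eta,\eta]$, the function $\nu_B$ is a constant of size $O(\eta^n)$. Taper it linearly to zero at $\pm2\eta$, and set $p=q=0$ beyond these points. Lemma 5 now applies with $\kappa\asymp\eta^{n-1}$. On $A$ we have $d\sigma\asymp d\tau\,d\omega$, so integrating over $\omega$ and adding the part outside $A$ gives

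$$\|p\|^2\lesssim\delta^{-1}\eta^{n-1}\,\mathbf E_i\,\phi_B(r_i)D_i+\delta\|1_A\nu_B\|^2.$$

It remains to show that $\|1_A\nu_B\|\lesssim Z_B$. Let $X$ be supported in $A$ with $\|X\|=1$, and put $u=TX$. Then $|u|\le\int|X|\lesssim\eta^{1/2}$. Write $u=u'+u''$, where $u'$ contains the degrees up to $1/\eta$.

We have $[u'']_{d/2}\lesssim1$. By (A), $|u''|\lesssim\eta^{1/2}$, and hence $|u'|\lesssim\eta^{1/2}$. Bernstein's inequality for spherical polynomials [8] gives $|\nabla^ju'|\lesssim\eta^{1/2-j}$. So $[\chi_Bu']_{d/2}\lesssim1$ by (B). Finally,

$$\langle\nu_B,X\rangle=\int(\chi_Bu'+u'')\,d\lambda_B\lesssim Z_B.\qquad\square$$

To detect $Z_B$ in the error kernel $F$, we use one test function in each variable. Write $u^\circ(r)=u(r)-u(-r)$. Let $u_B$ attain the maximum defining $Z_B$, and set

$$\psi_B=\tfrac12T^{-1}\phi_B^\circ,\qquad X_B=T^{-1}(\chi_Bu_B)^\circ.$$

Then

$$\langle\nu_B,X_B\rangle=Z_B,\qquad\langle GX_B,X_B\rangle=\|(\chi_Bu_B)^\circ\|^2\le2\eta^d.\tag{10}$$

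Expanding $K\psi_B$ and using the symmetry of the list gives

$$F\psi_B=\nu_B+\mathbf E_i\,\phi_B(r_i)g_i+\mathbf E_i\,\langle g_i,\psi_B\rangle f_i.\tag{11}$$

Moreover, whenever $\sum\alpha_B^2=1$, facts (B) and (C) give

$$\Big\|\sum\alpha_BX_B\Big\|^2\lesssim1,\qquad\Big\|\sum\alpha_B\psi_B\Big\|^2\lesssim\eta^{-1},\qquad\Big\|\nabla\sum\alpha_B\psi_B\Big\|^2\lesssim\eta^{-3}.\tag{12}$$

**Lemma 7.** *For every $i$, $\sum_B\langle g_i,\psi_B\rangle^2\lesssim D_i/\eta^2$.*

**Proof.** Let $\psi=\sum\alpha_B\psi_B$ with $\sum\alpha_B^2=1$. It suffices to show that $\int|g_i\psi|\lesssim\sqrt{D_i}/\eta$.

Over the region $|r_i\cdot x|>1/2$, the integral of $g_i^2$ is at most $4D_i$. Cauchy–Schwarz and (12) handle this region.

On the rest of the sphere, let $\tau$ be the latitude with respect to $r_i$. Along each meridian,

$$\Big(\int|g_i|\,d\tau\Big)^2\lesssim\int|g_i|\,|\tau|\,d\tau,\qquad\sup_\tau\psi^2\lesssim\int(\psi^2+|\psi\,\partial_\tau\psi|)\,d\tau.$$

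The first inequality uses $|g_i|\le2$. By Cauchy–Schwarz over the meridians and (12), this region contributes at most a constant times $\sqrt{D_i}\,(\|\psi\|^2+\|\psi\|\|\nabla\psi\|)^{1/2}\lesssim\sqrt{D_i}/\eta$. □

**Theorem 3.** *For fixed $d\ge3$, every sketch with mean error at most $\epsilon$ has length $\Omega(\epsilon^{-2+3/d})$.*

**Proof.** The values of $H$ are multiples of $1/t$ and $\theta$ has a bounded density, so $\epsilon\gtrsim1/t$. After increasing $\epsilon$ by a constant factor, we may assume $t\ge1/\epsilon$. Take $\eta=\epsilon^{1/n}$, so that there are $\asymp1/\epsilon$ caps.

Since $F$ has Hilbert–Schmidt norm $O(\epsilon)$, (12) gives $\sum_B\|F\psi_B\|^2\lesssim\epsilon^2/\eta$ and $\sum_B\|FX_B\|^2\lesssim\epsilon^2$. Combine these with Lemmas 2 and 7. By Markov's inequality, some cap $B$ satisfies all five bounds

$$\|F\psi_B\|^2\lesssim\epsilon^3/\eta,\qquad\|FX_B\|^2\lesssim\epsilon^3,\qquad\mathbf E_i\langle g_i,\psi_B\rangle^2\lesssim\epsilon^2/\eta^2,$$

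$$\mathbf E_i\,\phi_B(r_i)D_i\lesssim\epsilon^2,\qquad\mu(B)\lesssim\epsilon.$$

For this cap, (10) and $n\ge2$ give

$$\mathbf E_i\langle f_i,X_B\rangle^2=\langle GX_B,X_B\rangle+\langle FX_B,X_B\rangle\lesssim\epsilon\eta+\epsilon^{3/2}\lesssim\epsilon\eta.$$

Take the inner product of (11) with $X_B$. Apply Lemma 6 to the middle term and Cauchy–Schwarz in $i$ to the last. Since $\eta^{n-1}=\epsilon/\eta$, we obtain

$$Z_B^2\lesssim\frac{\epsilon^3}\eta+\Big(\frac{\epsilon^3}{\delta\eta}+\delta Z_B^2\Big)+\frac{\epsilon^2}{\eta^2}\cdot\epsilon\eta.$$

A small constant $\delta$ yields $Z_B^2\lesssim\epsilon^{3-1/n}$. Lemma 4 gives $Z_B^2\gtrsim\epsilon\,t^{-d/n}$. Hence $t\gtrsim\epsilon^{-(2n-1)/d}=\epsilon^{-2+3/d}$. □

### 4.1 Flat Hyperplanes

The same tools recover the hyperplane exponent known from [4, 5], here for mean error. We record this to confirm that Theorems 1 and 2 both go beyond what hyperplanes can do.

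Suppose $h_i=s_{r_i}$ for all $i$, so that $g_i=0$. Take $\eta$ to be a small constant. Then (11) reads $\nu_B=F\psi_B$, so (10) and (12) give $Z_B\lesssim\epsilon$. Lemma 4 now gives $t\gtrsim\epsilon^{-2+2/d}$.

## 5. CONCLUSIONS

In fixed dimension $d\ge3$, the hash functions of an accurate sketch are close to hyperplanes on average, yet their small deviations are worth a polynomial factor in length. For mean error and $d\ge6$, the optimal length is $\Theta(\epsilon^{-2+3/d})$.

We have not determined the exponent for mean error when $d\in\{3,4,5\}$. For uniform error, it lies between $2-3/d$ and $\gamma$. We have also not tracked how the constants depend on $d$. It would be interesting to know how fast $d$ can grow with $1/\epsilon$ before bending stops helping.
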